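# Deterministic Codes for Binary Causal-Adversary Channels and the Rate–Distance Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic codes, under average error, against a jammer who flips at most a $p$-fraction of the transmitted bits and must decide on each bit before seeing the later ones. Let $\rho(\delta)$ be the optimal rate of binary codes of relative distance $\delta$, so that $\rho(2p)$ is the capacity against a jammer who sees the whole codeword. With no assumption on the unknown function $\rho$, we prove that for all sufficiently small $\varepsilon$ the causal capacity at $p=\frac14-\varepsilon$ lies between the two values $\rho(\frac12-4\varepsilon\pm\varepsilon^{8/7})$. We also prove that it is strictly larger than $\rho(2p)$ for $0.24\le p<\frac14$. For every $0<p<\frac14$ we give upper and lower bounds that coincide if the Gilbert–Varshamov bound is tight.

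## I. Introduction

Alice sends Bob a message as a codeword of $n$ bits. A jammer, Calvin, knows their code and may flip $pn$ of the bits. If he sees the codeword in advance he is called *omniscient*, and the capacity is the best rate $\rho(2p)$ of a code of relative distance $2p$. Finding $\rho$ is a central open problem of coding theory.

A *causal* Calvin must decide on bit $i$ knowing only the first $i$ bits. Langberg, Jaggi and Dey [1] bounded the capacity against him by $\min\{1-H(p),(1-4p)^+\}$, where $H$ is the binary entropy function. They treated deterministic and probabilistic encoders in separate theorems. The probabilistic case was later solved [2], [3]. The deterministic case has remained open.

In this work we relate the deterministic case to $\rho$ in both directions. As $\varepsilon\to0$, a causal jammer with budget $\frac14-\varepsilon$ is as harmful as an omniscient one with budget $\frac14-(2+o(1))\varepsilon$. The main step converts an arbitrary code of distance close to $\frac12$ into one that withstands more errors when they are causal. This lets us compare the two capacities without knowing either.

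## II. Model

Logarithms are binary, $d(\cdot,\cdot)$ is Hamming distance, and $0<p<\frac14$. For $p\ge\frac14$ the capacity is zero [1].

**Alice:** Her message $u$ is uniform on a finite set $\mathcal U$. She sends a fixed word $\mathbf x(u)\in\{0,1\}^n$.

**Calvin/Channel:** He chooses the output $y_i$ as a function of $x_1,\dots,x_i$ and private randomness, always subject to $d(\mathbf x,\mathbf y)\le pn$.

**Bob:** He estimates $u$ from $\mathbf y$, possibly using randomness.

**Code parameters:** The error probability is averaged over messages and maximized over Calvin's strategies. A rate $R$ is *weakly achievable* if for all large $n$ there are codes with $|\mathcal U|\ge2^{Rn}$ whose error tends to zero. It is *strongly achievable* if the error can be made $2^{-\Omega(n)}$. The suprema of these rates are $C^{\mathtt w}(p)\ge C^{\mathtt s}(p)$.

Let $A(m,d)$ be the largest size of a subset of $\{0,1\}^m$ with pairwise distances at least $d$. Put
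$$\rho(\delta)=\liminf_{m\to\infty}\tfrac1m\log A(m,\delta m).$$

**Tools:** We use the following classical results.

1. *Gilbert–Varshamov (GV), Elias and MRRW* [7], [8]. For $0\le\delta\le\frac12$,
$$1-H(\delta)\le\rho(\delta)\le\min\Big\{E(\delta),\,H\big(\tfrac12-\sqrt{\delta(1-\delta)}\big)\Big\},\tag{1}$$
where $E(\delta)=1-H\big(\frac{1-\sqrt{1-2\delta}}2\big)$. Hence $\rho(\frac12-\eta)$ is $\Omega(\eta^2)$ and $O(\eta^2\log\frac1\eta)$.

2. *Plotkin* [7]. In any list of $K\ge2$ words of length $m$, two are within distance $\frac K{K-1}\cdot\frac m2$.

3. *Kabatiansky–Levenshtein* [9]. Fix $0<a<1$. A set of unit vectors in $\mathbb R^N$ with pairwise inner products at most $a$ has size at most $2^{(\Lambda(a)+o(1))N}$, where
$$\Lambda(a)=(1+\xi)\log(1+\xi)-\xi\log\xi,\qquad \xi=\tfrac12\big((1-a^2)^{-1/2}-1\big).$$

4. *Hoeffding* [10]. Let $Z$ be a sum of $k$ bits, independent or sampled without replacement. Each of the events $Z\ge\mathbb EZ+t$ and $Z\le\mathbb EZ-t$ has probability at most $e^{-2t^2/k}$.

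5. *Chernoff and Bernstein.* A binomial $Z$ satisfies $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EZ$. A sum $Z$ of independent $\pm1$ variables with variance at most $W$ satisfies $\Pr[Z\ge\mathbb EZ+t]\le e^{-t^2/(2W+4t/3)}$.

## III. Related work and our results

Dey, Jaggi, Langberg and Sarwate [2] lowered the bound of [1] to
$$C^{\rm prob}(p)=\min_{0\le\bar p\le p}\ (1-4p+4\bar p)\Big(1-H\Big(\frac{\bar p}{1-4p+4\bar p}\Big)\Big).\tag{2}$$
Chen, Jaggi and Langberg [3] achieved (2) with probabilistic encoders. We know of no smaller published upper bound for deterministic codes. Note that (2) vanishes linearly at $p=\frac14$.

Haviv and Langberg [4] gave deterministic codes that beat the GV rate when $H(2p)<\frac12$, and raised the possibility of a separation from the omniscient capacity. For erasures, Bassily and Smith [5] separated causal from omniscient adversaries, and [6] separated deterministic from probabilistic codes when the jammer is delayed by one bit.

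We begin with bounds for every $p$. Call $(q,\delta)\in[0,\frac12]^2$ *feasible* if $(1-4p)q+2p\delta=p$. For a function $r$ on $[0,\frac12]$, define
$$\Phi_r(p)=\inf_{(q,\delta)\text{ feasible}}\big[(1-4p)(1-H(q))+4p\,r(\delta)\big].$$
Also put
$$g_p(z)=1-(1-4p)\log(1+z^2)-4p\log(1+z)+2p\log z .$$

**Theorem 1 (All $p$).** *For deterministic codes and $0<p<\frac14$,*
$$\max_{0<z\le1}g_p(z)=\Phi_{1-H}(p)\le C^{\mathtt s}(p)\le C^{\mathtt w}(p)\le\Phi_\rho(p)<C^{\rm prob}(p).$$
*In particular, if the GV bound is tight, both capacities equal $\max_z g_p(z)$.*

Our two main results need no hypothesis on $\rho$. The first shows that the upper bound is asymptotically tight near $p=\frac14$, whether or not the GV bound is.

**Theorem 2 (Capacity near $\frac14$).** *For deterministic codes and all sufficiently small $\varepsilon>0$,*
$$\rho\big(\tfrac12-4\varepsilon+\varepsilon^{8/7}\big)\le C^{\mathtt s}\big(\tfrac14-\varepsilon\big)\le C^{\mathtt w}\big(\tfrac14-\varepsilon\big)\le\rho\big(\tfrac12-4\varepsilon-\varepsilon^{8/7}\big).$$
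*Moreover, for either capacity $C$, the average of $\big|\log\big(C(\frac14-\varepsilon)/\rho(\frac12-4\varepsilon)\big)\big|$ over $\varepsilon\in[t,2t]$ tends to $0$ as $t\to0$.*

**Theorem 3 (Separation from the omniscient jammer).** *For deterministic codes and $0.24\le p<\frac14$, we have $C^{\mathtt s}(p)>\rho(2p)$.*

By Theorem 2, $C^{\mathtt w}(\frac14-\varepsilon)=O(\varepsilon^2)$ if and only if $\rho(\frac12-\eta)=O(\eta^2)$. So an explicit formula for the deterministic capacity would settle the low-rate gap between the GV and MRRW bounds.

Theorem 3 does not follow by comparing Theorem 1 with (1). At $p=0.24$ the lower bound of Theorem 1 is about $0.0041$, while (1) allows $\rho(2p)$ to be about $0.0051$.

The table gives rounded values of the bounds. Its third row uses (1) at $\delta=0.124,\ 0.305,\ 0.36,\ 0.42$ respectively. The recent improvements of the MRRW bounds (see [11], [12]) can be substituted for (1).

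| $p$ | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|
| Upper bound of [1] | 0.714 | 0.531 | 0.390 | 0.200 |
| Upper bound (2) | 0.714 | 0.527 | 0.352 | 0.176 |
| Theorem 1, upper | 0.711 | 0.488 | 0.291 | 0.118 |
| Theorem 1, lower | 0.670 | 0.427 | 0.227 | 0.074 |
| GV rate | 0.531 | 0.278 | 0.119 | 0.029 |

### A. Outline of proof techniques

Split each codeword into a prefix of about $(1-4p)n$ bits and a suffix. If many messages share the transmitted prefix, the wait-and-push attack of [1] succeeds. Otherwise Calvin guesses the message with constant probability and is omniscient on the suffix. We combine this with random noise on the prefix, as in the babble phase of [2].

Our codes keep Calvin uncertain until the prefix ends, by letting a small part of the message affect only the suffix. The two-step analysis by forbidden sets comes from [4], and this way of splitting the message appears in [5]. A related use of fresh randomness drives [3]. In [4] and [5] the prefix has about $Rn$ bits and suffixes are uniform. We take a longer prefix, let Bob favor the candidate with the fewest prefix errors, and allow any suffix distribution.

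Uniform suffixes give Theorem 1. For Theorems 2 and 3 we derive the suffixes from an optimal distance code. The difficulty is that its *typical* distance must be well above its minimum distance, and we know nothing of its structure. An energy-increment argument finds a large subcode concentrated about a center. For Theorem 2 we subtract the center and round back to bits. For Theorem 3 a bound on spherical codes shows that the typical distance is already large enough.

## IV. Proof of Theorem 1

We start with the upper bound. Fix a feasible $(q,\delta)$, a number $0<\eta<4p$, and
$$R>(1-4p)(1-H(q))+4p\rho(\delta)+\eta .$$
Consider a code with at least $2^{Rn}$ messages. Put
$$m=\lfloor(4p-\eta)n\rfloor,\qquad \ell=n-m,\qquad K=\lceil1/\eta\rceil+1,$$
and write $\mathbf x(u)=(\mathbf a(u),\mathbf b(u))$ with $\mathbf a(u)\in\{0,1\}^\ell$. Messages with the same prefix form a *class*. Let $\phi$ be the fraction of messages whose class has at least $K$ members.

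**Claim IV.1.** *For large $n$, Calvin can force error at least $\phi/K^2$.*

*Proof.* Call two distinct messages of a class *close* if their suffixes are within distance $2\lfloor pn\rfloor$. We have $\frac K{K-1}\cdot\frac m2\le(1+\eta)(2p-\frac\eta2)n$, and the coefficient of $n$ is less than $2p$. By Plotkin's bound, any $K$ members of a class therefore contain a close pair. Averaging over $K$-subsets, at least a $1/\binom K2$ fraction of the pairs in a class of size at least $K$ are close.

Calvin leaves the prefix intact and draws $u'$ uniformly from its class. If the class has at least $K$ members, then $u$ and $u'$ are close with probability at least $(1-\frac1K)/\binom K2=2/K^2$.

He acts only where the incoming suffix disagrees with $\mathbf b(u')$. At the first disagreement he outputs $0$, thereby following one of the two words. At later disagreements he alternates between the two words, stopping if his budget runs out. This strategy is causal.

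For a close pair it costs at most $\lfloor pn\rfloor$ flips, and its output is unchanged when $u$ and $u'$ are exchanged. The two orders are equally likely, so Bob errs with conditional probability at least $\frac12$. ∎

**Claim IV.2.** *Along an infinite sequence of lengths $n$, Calvin can force error at least $(1-\phi-o(1))/(2K)$.*

*Proof.* Let $j=\lfloor(1-4p)qn\rfloor$ and $t=\lfloor pn\rfloor-j\ge0$. Consider pairs $(u,\mathbf e)$, where $\mathbf e\in\{0,1\}^\ell$ has weight $j$. Call a pair *safe* if, for every $\mathbf e'$ of weight at most $t$, Bob decodes $(\mathbf a(u)\oplus\mathbf e,\mathbf b(u)\oplus\mathbf e')$ to $u$ with probability greater than $\frac12$.

Distinct safe pairs with the same $\mathbf a(u)\oplus\mathbf e$ have disjoint balls of radius $t$ around their suffixes. For large $n$ those suffixes are thus at distance at least
$$2t+1\ge\max\{1,4p\delta n-1\}\ge\delta m .$$
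So the fraction of safe pairs is at most
$$\frac{2^\ell A(m,\delta m)}{2^{Rn}\binom\ell j}.\tag{3}$$
Here $\ell\le(1-4p+\eta)n+1$ and $\log\binom\ell j\ge(1-4p)H(q)n-o(n)$. As $n$ grows, $m$ takes every large integer value. Hence $\log A(m,\delta m)\le4p\rho(\delta)n+o(n)$ along an infinite sequence of $n$. Along it, (3) tends to zero by the choice of $R$.

Calvin adds a uniformly random $\mathbf e$ of weight $j$ to the prefix and draws $u'$ uniformly from the transmitted class. If $(u',\mathbf e)$ is unsafe, he adds to the suffix a vector $\mathbf e'$ that witnesses this.

With probability at least $1-\phi-o(1)$, the class has fewer than $K$ members and $(u,\mathbf e)$ is unsafe. In that case $u'=u$ with probability at least $1/K$, and Bob then errs with probability at least $\frac12$. ∎

Together the claims give error at least $(1-o(1))/(K^2+2K)$ for infinitely many $n$. Letting $\eta\to0$ proves $C^{\mathtt w}(p)\le\Phi_\rho(p)$.

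We next compare this with (2). A minimizer $\bar p$ in (2) is positive, since the right derivative at $0$ is $-\infty$. Put
$$q=\frac{\bar p}{1-4p+4\bar p}\in(0,\tfrac14),\qquad\theta=\frac{\bar p}p,\qquad\delta=\frac{1-\theta}2+2\theta q .$$
Then $(q,\delta)$ is feasible. The expansion $E(\delta)=\frac1{\ln2}\sum_{k\ge1}\frac{(1-2\delta)^k}{2k(2k-1)}$ shows that $E$ is convex with $E(\frac12)=0$. Therefore $\rho(\delta)\le\theta E(2q)<\theta(1-H(q))$, which gives $\Phi_\rho(p)<C^{\rm prob}(p)$.

All our lower bounds come from the following lemma.

**Lemma IV.3.** *Let $0<R\le1$ and $\gamma>0$. Suppose that for every large $n$ there are a split $n=\ell+m$ and a distribution $\mu$ on $\{0,1\}^m$ with the following property. For independent $B,B'\sim\mu$, the numbers $\pi(j)=\Pr[d(B,B')\le2(pn-j)]$ satisfy*
$$\pi(0)\le2^{-\gamma n},\tag{A}$$
$$2^{-\ell}\tbinom\ell j\,\pi(j)\le2^{-(R+\gamma)n}\qquad(0\le j\le\ell).\tag{B}$$
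*Then $C^{\mathtt s}(p)\ge R$.*

*Proof.* Let $D_j(\mathbf b)$ be the ball of radius $2(pn-j)$ about $\mathbf b$, which is empty if $j>pn$. By Markov's inequality, the words $\mathbf b$ with $\mu(D_j(\mathbf b))\le2(n+1)\pi(j)$ for all $0\le j\le\ell$ have mass at least $\frac12$. Let $\nu$ be $\mu$ conditioned on these words. Every $\mathbf b$ in its support satisfies
$$\nu(D_j(\mathbf b))\le4(n+1)\pi(j).\tag{4}$$

*The code.* Messages are pairs $(v,s)$, where $v$ takes $V=\lceil2^{Rn}\rceil$ values and $s$ takes $L=\lceil2^{\gamma n/4}\rceil$ values. The codeword of $(v,s)$ is $(\mathbf a(v),\mathbf b(v,s))$.

Draw the prefixes independently and uniformly. By Chernoff's bound and a union bound, we can fix them so that, for all $\mathbf y_1\in\{0,1\}^\ell$ and all $j$,
$$\#\{v:d(\mathbf a(v),\mathbf y_1)=j\}\le6V2^{-\ell}\tbinom\ell j+3n.\tag{5}$$
Now draw all suffixes independently from $\nu$. Define the forbidden set
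$$\mathcal F(v,\mathbf y_1)=\bigcup_{v'\ne v}\ \bigcup_{s'}D_{d(\mathbf a(v'),\mathbf y_1)}\big(\mathbf b(v',s')\big).$$
For large $n$ and every outcome of the suffixes, (4), (5), (A) and (B) give
$$\nu(\mathcal F(v,\mathbf y_1))\le4L(n+1)^2(12+3n)2^{-\gamma n}\le2^{-\gamma n/2}.$$

This set is independent of the $L$ suffixes $\mathbf b(v,\cdot)$. Put $k=\lceil12/\gamma\rceil$. The probability that it contains at least $k$ of them is at most $(L2^{-\gamma n/2})^k\le2^{k-3n}$. There are at most $2^{2n+1}$ pairs $(v,\mathbf y_1)$. So with probability $1-o(1)$:

(i) for all $(v,\mathbf y_1)$, fewer than $k$ values of $s$ have $\mathbf b(v,s)\in\mathcal F(v,\mathbf y_1)$.

Call $(v,s)$ *crowded* if $d(\mathbf b(v,s),\mathbf b(v,s'))\le2pn$ for some $s'\ne s$. By (4) and (A), this has probability at most $2^{-\gamma n/2}$. So with probability at least $\frac12$:

(ii) at most a $2^{1-\gamma n/2}$ fraction of the messages are crowded.

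Fix suffixes satisfying (i) and (ii).

*The decoder.* Bob receives $(\mathbf y_1,\mathbf y_2)$. Among the messages whose codewords are within distance $pn$ of it, he picks one whose prefix is nearest to $\mathbf y_1$.

Suppose that $(v,s)$ is sent and he picks $(v',s')\ne(v,s)$. Let $j$ and $j'$ be the respective prefix distances to $\mathbf y_1$. Then $j'\le j$, so
$$d(\mathbf b(v,s),\mathbf b(v',s'))\le(pn-j)+(pn-j')\le2(pn-j').$$
If $v'=v$, then $(v,s)$ is crowded. Otherwise $\mathbf b(v,s)\in\mathcal F(v,\mathbf y_1)$.

By causality, $\mathbf y_1$ is a function of $v$ and Calvin's randomness. Hence $s$ is uniform given $(v,\mathbf y_1)$, and the error is at most $2^{1-\gamma n/2}+k/L=2^{-\Omega(n)}$. ∎

To apply the lemma, let $0<z\le1$ and $0<R<g_p(z)$. Choose $0<\eta<\min\{g_p(z)-R,\,1-4p\}$. Put $m=\lceil(4p+\eta)n\rceil$ and let $\mu$ be uniform. Hoeffding's inequality gives (A). For (B), use
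$$\tbinom\ell j\le(1+z^2)^\ell z^{-2j},\qquad\pi(j)\le2^{-m}(1+z)^mz^{-2(pn-j)}.$$
These bound the left side of (B) by $2^{1-(g_p(z)-\eta)n}$. Thus $C^{\mathtt s}(p)\ge g_p(z)$.

Finally, we have
$$H(q)\le\log(1+z^2)-2q\log z,\qquad H(\delta)\le\log(1+z)-\delta\log z,$$
so $\Phi_{1-H}(p)\ge g_p(z)$ for every $z$. Both inequalities are equalities at $q=\frac{z^2}{1+z^2}$, $\delta=\frac z{1+z}$. For this pair, $(1-4p)q+2p\delta$ increases continuously from $0$ to $\frac12-p>p$ as $z$ goes from $0$ to $1$. The pair is therefore feasible for some $z$, and $\Phi_{1-H}(p)=\max_zg_p(z)$. ∎

## V. Proof of Theorem 2

From now on we write bits as $\pm1$, so words of length $N$ satisfy $\langle\mathbf x,\mathbf x'\rangle=N-2d(\mathbf x,\mathbf x')$. We first prove two lemmas about arbitrary codes.

**Lemma V.1.** *Let $\emptyset\ne\mathcal B\subseteq\{\pm1\}^N$ and $\kappa>0$. There is $\mathcal S\subseteq\mathcal B$ with $|\mathcal S|\ge2^{-\kappa N}|\mathcal B|$ such that the point $\mathbf w$ of least Euclidean norm in its convex hull has the following properties.*

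*(a) For all $\mathbf x,\mathbf x'\in\mathcal S$, we have $\langle\mathbf x-\mathbf w,\mathbf x'-\mathbf w\rangle\le\langle\mathbf x,\mathbf x'\rangle-\|\mathbf w\|^2$.*

*(b) If $\sigma>0$ and $\|\mathbf v\|^2\le N$, then at most a $2^{-\kappa\sigma^2N}$ fraction of the $\mathbf x\in\mathcal S$ satisfy $\langle\mathbf v,\mathbf x-\mathbf w\rangle\ge\sigma N$.*

*Proof.* For nonempty $\mathcal T\subseteq\mathcal B$, let $\mathbf w(\mathcal T)$ be the point of least norm in its convex hull. Choose $\mathcal S$ to maximize $\log|\mathcal S|+\kappa\|\mathbf w(\mathcal S)\|^2$. Since $\|\mathbf w\|^2\le N$, comparison with $\mathcal B$ gives the size bound.

By minimality of $\mathbf w$, every $\mathbf x$ in the convex hull of $\mathcal S$ satisfies $\langle\mathbf x,\mathbf w\rangle\ge\|\mathbf w\|^2$. This gives (a).

Let $\mathcal T$ be the set of words in (b). We may assume it is nonempty, and put $\mathbf w'=\mathbf w(\mathcal T)$. Then $\langle\mathbf v,\mathbf w'-\mathbf w\rangle\ge\sigma N$, so $\|\mathbf w'-\mathbf w\|^2\ge\sigma^2N$. Since $\langle\mathbf w',\mathbf w\rangle\ge\|\mathbf w\|^2$,
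$$\|\mathbf w'\|^2\ge\|\mathbf w\|^2+\|\mathbf w'-\mathbf w\|^2\ge\|\mathbf w\|^2+\sigma^2N .$$
The choice of $\mathcal S$ now gives $\log|\mathcal T|\le\log|\mathcal S|-\kappa\sigma^2N$. ∎

**Lemma V.2.** *If $0<\zeta<\delta<\frac12$, $0<\lambda\le1$ and $\zeta^2\ge2\lambda\rho(\delta)$, then $\rho(\delta-\zeta)\ge(1+\lambda)\rho(\delta)$.*

*Proof.* Let $0<R<\rho(\delta)$, let $m$ be large, and put $N=\lfloor(1+\lambda)m\rfloor$. Take $\lceil2^{RN}\rceil$ words of length $N$ at pairwise distance at least $\delta N$. Delete a uniformly random set of $N-m$ coordinates.

Each pair keeps expected distance at least $\delta m$. By Hoeffding's inequality for the deleted coordinates, its distance falls below $(\delta-\zeta)m$ with probability at most $e^{-2\zeta^2m/\lambda}\le e^{-4\rho(\delta)m}$. There are at most $2^{4Rm+1}$ pairs, so some deletion works for all of them. Now let $R\to\rho(\delta)$. ∎

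We turn to the lower bound of the theorem. Throughout, $\varepsilon$ is sufficiently small and $n$ is large in terms of $\varepsilon$. Put
$$p=\tfrac14-\varepsilon,\qquad\tau=\varepsilon^{1/3},\qquad\sigma=\tfrac14\varepsilon^{8/7},\qquad R=\rho(\tfrac12-4\varepsilon+4\sigma).$$
By (1), $0<R=O(\varepsilon^2\log\frac1\varepsilon)$. Since $\sigma^2/\tau=\varepsilon^{41/21}/16$,
$$R=o(\sigma^2/\tau)\quad\text{as }\varepsilon\to0.\tag{6}$$
Lemma V.2 therefore gives $\rho(\frac12-4\varepsilon+3\sigma)\ge(1+30\tau)R$.

Set
$$m=\lceil(4p+2\sigma)n\rceil,\qquad \ell=n-m,\qquad N=\lfloor m/(1+27\tau)\rfloor\ge(1-28\tau)n .$$
Take a largest code of length $N$ and relative distance at least $\frac12-4\varepsilon+3\sigma$. Its distinct words have inner product at most $\alpha N$, where $\alpha=8\varepsilon-6\sigma$. Lemma V.1 with $\kappa=\tau R/2$ gives $\mathcal S$ and $\mathbf w$ with
$$\log|\mathcal S|\ge(1+29\tau)RN\ge(1+\tau/2)Rn.\tag{7}$$

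The centroid of $\mathcal S$ has squared norm at most $\alpha N+N/|\mathcal S|$, so $\|\mathbf w\|^2\le9\varepsilon N$. Call coordinate $i$ *heavy* if $|w_i|>\tau$, and *light* otherwise. At most $9\tau N$ coordinates are heavy.

For $\mathbf x\in\mathcal S$, form a vector $\mathbf f(\mathbf x)\in[-1,1]^m$ as follows.

- Each light coordinate contributes one entry $(x_i-w_i)/(1+\tau)$.
- Each heavy coordinate contributes four entries equal to $(x_i-w_i)/(2+2\tau)$.
- This uses at most $(1+27\tau)N\le m$ entries. The remaining entries are zero.

By construction,
$$\langle\mathbf f(\mathbf x),\mathbf f(\mathbf x')\rangle=\frac{\langle\mathbf x-\mathbf w,\mathbf x'-\mathbf w\rangle}{(1+\tau)^2}.\tag{8}$$
To sample $B\sim\mu$, draw $X$ uniformly from $\mathcal S$, and then draw $m$ independent signs whose means are the entries of $\mathbf f(X)$. Let $(X',B')$ be an independent copy, and put $M=\langle\mathbf f(X),\mathbf f(X')\rangle$.

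Most entries of $\mathbf f(X)$ are nearly $\pm1$, so the rounding adds little noise.

**Claim V.3.** $\Pr[\langle B,B'\rangle\ge M+\sigma n]\le2^{-2Rn}$.

*Proof.* Given $X$ and $X'$, the products $B_iB_i'$ are independent signs whose means sum to $M$. An entry from a light coordinate has absolute value at least $1-2\tau$. The corresponding product thus has variance at most $1-(1-2\tau)^4\le8\tau$.

There are at most $m-N+9\tau N\le37\tau n$ other entries, so the total variance is at most $45\tau n$. Bernstein's inequality bounds the probability by $e^{-\sigma^2n/(92\tau)}$. Now apply (6). ∎

**Claim V.4.** *The distribution $\mu$ satisfies (A) and (B) for some $\gamma>0$ independent of $n$.*

*Proof.* The event defining $\pi(j)$ implies
$$\langle B,B'\rangle\ge m-4pn+4j\ge2\sigma n+4j.\tag{9}$$
By Lemma V.1(a), $\|X-\mathbf w\|^2\le N$. Apply part (b) with $\mathbf v=X-\mathbf w$ and use (8). This gives $\Pr[M\ge\sigma n]\le2^{-\kappa\sigma^2N}$. Hence $\pi(0)\le2^{-\kappa\sigma^2N}+2^{-2Rn}$, which proves (A).

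For (B), first suppose that $j\ge(2\varepsilon-\frac74\sigma)n$. The right side of (9) is then at least $(\alpha+\sigma)n$. By part (a) and (8), $M\le\alpha n$ whenever $X\ne X'$. So $\pi(j)\le1/|\mathcal S|+2^{-2Rn}$, which suffices by (7).

For smaller $j$ we have $\ell/2-j\ge\frac34\sigma n-\frac12\ge\frac12\sigma n$. Also $\ell\le4\varepsilon n$. Hoeffding's inequality and (6) give
$$2^{-\ell}\tbinom\ell j\le e^{-\sigma^2n/(8\varepsilon)}\le2^{-2Rn}.\qquad∎$$

Lemma IV.3 now yields $C^{\mathtt s}(p)\ge R$.

For the upper bound, apply Theorem 1 with the feasible pair $q=\frac12$, $\delta=\frac12-\frac{4\varepsilon}{1-4\varepsilon}$. For small $\varepsilon$ it gives
$$C^{\mathtt w}(p)\le4p\rho(\delta)\le\rho(\tfrac12-4\varepsilon-\varepsilon^{8/7}).$$

For the last assertion, let $\psi(\varepsilon)=\log\rho(\frac12-4\varepsilon)$, which is nondecreasing, and put $h=t^{8/7}$. On $[t,2t]$ the quantity being averaged is at most $\psi(\varepsilon+h)-\psi(\varepsilon-h)$. By (1), its average is at most
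$$\frac{2h}t\big(\psi(2t+h)-\psi(t-h)\big)=O\big(t^{1/7}\log\log\tfrac1t\big).\qquad∎$$

## VI. Proof of Theorem 3

Let $R_0=\rho(2p)>0$ and $c=1/(10\ln2)$. We first check that
$$\Lambda(a)<ca\qquad(0<a\le0.04).\tag{10}$$
In this range $\xi\le0.251a^2$. Since $\Lambda$ increases with $\xi$ and $\ln(1+\xi)\le\xi$,
$$\frac{\Lambda(a)\ln2}a\le0.251\,a\Big(2.39+2\ln\frac1a\Big).$$
The right side increases on $(0,1)$ and is below $0.089$ at $a=0.04$. This proves (10).

A code of relative distance $2p$ has normalized inner products at most $1-4p\le0.04$. Hence $R_0\le\Lambda(0.04)<0.04c$, and (10) gives $\Lambda(R_0/c)<R_0$. We can therefore choose constants in the following order.

- Choose $R_0/c<a_1<a_2<1$ with $\Lambda(a_2)<R_0$.
- Choose $0<\lambda<a_1$ with $R_1:=c(a_1-\lambda)^2/(a_1+\lambda)>R_0$.
- Choose $\kappa>0$ with $R_0-2\kappa>\Lambda(a_2)$ and $R_2:=(1+\lambda)(R_0-2\kappa)>R_0$.

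For large $n$, put
$$\ell=\lfloor a_1n\rfloor,\qquad m=n-\ell,\qquad N=\lceil(1+\lambda)n\rceil,\qquad k=N-m .$$
Apply Lemma V.1 to a largest code of length $N$ and distance at least $2pN$. We obtain $\mathcal S$ and $\mathbf w$ with $\log|\mathcal S|\ge(R_0-2\kappa)N\ge R_2n$. Let $X,X'$ be independent and uniform on $\mathcal S$.

**Claim VI.1.** *For each fixed $\sigma>0$, with probability $1-2^{-\Omega(n)}$,*
$$d(X,X')\ge\Big(\frac{2p}{1-a_2}-\sigma\Big)N .$$

*Proof.* Put $\beta=\|\mathbf w\|^2/N$. By Lemma V.1(a), the vectors $\mathbf x-\mathbf w$, for $\mathbf x\in\mathcal S$, have squared norm at most $(1-\beta)N$. Their pairwise squared Euclidean distances are at least $8pN$.

Append one coordinate to each so that its squared norm becomes exactly $(1-\beta)N$. Distances do not decrease. After normalizing, we have $|\mathcal S|$ unit vectors in $\mathbb R^{N+1}$ with inner products at most $1-4p/(1-\beta)$.

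Since $R_0-2\kappa>\Lambda(a_2)$, the Kabatiansky–Levenshtein bound forces this number to exceed $a_2$ for large $n$. Thus $1-\beta>4p/(1-a_2)$.

Now write
$$\langle X,X'\rangle=\beta N+\langle\mathbf w,X-\mathbf w\rangle+\langle X,X'-\mathbf w\rangle .$$
By Lemma V.1(b), the last two terms are both below $\sigma N$ except with probability at most $2^{1-\kappa\sigma^2N}$. When they are, $d(X,X')\ge(\frac{1-\beta}2-\sigma)N$. ∎

Let $I$ be a uniformly random set of $m$ of the $N$ coordinates. Let $\mu_I$ be the law of $X$ restricted to $I$. Write $\pi_I(j)$ for the corresponding probabilities in Lemma IV.3, and $\bar\pi(j)$ for their average over $I$.

**Claim VI.2.** *We have $\bar\pi(0)=2^{-\Omega(n)}$ and, uniformly for $0\le j\le\ell$,*
$$2^{-\ell}\tbinom\ell j\,\bar\pi(j)\le2^{-R_2n}+2^{-R_1n+O(1)}.$$

*Proof.* As $a_1<a_2$, there is $\sigma>0$ with $(1-a_1)\big(\frac{2p}{1-a_2}-\sigma\big)\ge2p+\sigma$. A pair satisfying the inequality of Claim VI.1 then has expected distance at least $(2p+\sigma)n$ on $I$. Hoeffding's inequality gives the first assertion.

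For the second, the event $X=X'$ contributes at most $2^{-R_2n}$. Given distinct $X,X'$, mark $\lceil2pN\rceil\le N/2$ of their disagreements. If their distance on $I$ is at most $2(pn-j)$, then at least $2j$ marked positions lie among the $k$ deleted ones. The expected number is at most $k/2$.

Put $s=(\ell/2-j)^+$ and $t=(2j-k/2)^+$. By Hoeffding's inequality, the event above has probability at most $e^{-2t^2/k}$. Since $\ell\le k$, we also have $2^{-\ell}\binom\ell j\le e^{-2s^2/k}$.

Now $2s+t\ge\ell-k/2>0$, so the Cauchy–Schwarz inequality gives $s^2+t^2\ge(\ell-k/2)^2/5$. The product of the two bounds is therefore at most
$$\exp\Big(-\frac{2(\ell-k/2)^2}{5k}\Big)=\exp\Big(-\frac{(a_1-\lambda)^2}{10(a_1+\lambda)}\,n+O(1)\Big)=2^{-R_1n+O(1)}.\qquad∎$$

By Markov's inequality, some $I$ satisfies $\pi_I(j)\le(n+2)\bar\pi(j)$ for all $0\le j\le\ell$. Take any $R$ with $R_0<R<\min\{R_1,R_2\}$. Then $\mu_I$ satisfies (A) and (B) for some fixed $\gamma>0$, and Lemma IV.3 gives $C^{\mathtt s}(p)\ge R>\rho(2p)$. ∎

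## VII. Conclusions

For deterministic codes, the causal capacity at $\frac14-\varepsilon$ is the omniscient capacity at $\frac14-2\varepsilon$, up to a shift of $o(\varepsilon)$ in the budget. The causal jammer is strictly weaker than the omniscient one for $0.24\le p<\frac14$.

Two questions remain. At a fixed $p$, our exact formula assumes that the GV bound is tight, and we do not know whether $C^{\mathtt w}=\Phi_\rho$ holds without that assumption. We also have no unconditional proof that $C^{\mathtt w}(p)>\rho(2p)$ for all $0<p<0.24$.

## References

[1] M. Langberg, S. Jaggi and B. K. Dey, "Binary causal-adversary channels," arXiv:0901.1853, 2009.

[2] B. K. Dey, S. Jaggi, M. Langberg and A. D. Sarwate, "Upper bounds on the capacity of binary channels with causal adversaries," *IEEE Trans. Inf. Theory*, 2013. arXiv:1204.2587.

[3] Z. Chen, S. Jaggi and M. Langberg, "A characterization of the capacity of online (causal) binary channels," *STOC*, 2015. arXiv:1412.6376.

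[4] I. Haviv and M. Langberg, "Beating the Gilbert–Varshamov bound for online channels," arXiv:1101.1045, 2011.

[5] R. Bassily and A. Smith, "Causal erasure channels," *SODA*, 2014. arXiv:1409.3893.

[6] B. K. Dey, S. Jaggi, M. Langberg and A. D. Sarwate, "The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels," arXiv:1602.02384, 2016.

[7] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[8] R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, 1977.

[9] G. A. Kabatiansky and V. I. Levenshtein, "Bounds for packings on a sphere and in space," *Probl. Inf. Transm.*, 1978.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

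[11] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical–quantum channels," arXiv:2608.09347, 2026.

[12] A. Barg, "Comments on the recent improvements of the MRRW bounds," arXiv:2609.01860, 2026.
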